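# Indifference Prices & Learning in Electricity Markets: Short Proofs of Corrected Statements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the two theorems of Garcia, Campos and Reitzes on price competition among hydroelectric generators with equal production capacities and no fractional dispatch. One identity replaces the deviation analysis behind their equilibrium characterization. The characterization is false as printed. With two necessary conditions added, it holds exactly when the undercut is infinitesimal, and up to an explicit error otherwise. We then show that their monotonicity assumption forces indifference prices to be independent of the strategies played. Under that assumption, a learning rule that averages unbiased estimates of these prices is estimating a constant, so it converges almost surely. Its limit need not be an equilibrium, but a modified rule converges to an approximate one.

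Subject Classification: Games: Stochastic, Bidding; Natural Resources: Energy; Probability: Stochastic Approximation.

## 1 Introduction

A hydroelectric generator that sells today has less water tomorrow and leaves more to its rivals. The price that just compensates it for both effects is its *indifference price*. Garcia, Reitzes and Stacchetti (2001) used this notion to solve small duopoly models. Similar reservation values govern the finite-horizon games of Dudey (1992) and Martínez-de-Albéniz and Talluri (2011).

Garcia, Campos and Reitzes (2003), hereafter GCR, state two general results for equal capacities and non-fractional dispatch. Their Theorem 1 says that bidding indifference prices, with the marginal player undercutting the next bidder by $\delta$, is a *Markov Perfect Equilibrium (MPE)*. Their Theorem 2 says that, if indifference prices are monotone in the bids, a learning rule approaches a set $\Pi^*$ of fixed points, which are then claimed to be equilibria. Our references are to the version of November 20, 2003.

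GCR prove the first result by examining the deviations of infra-marginal, supra-marginal and marginal players in turn. We use instead the threshold reasoning of Vickrey (1961). A bid affects the future only by deciding whether its owner is dispatched, so a single formula values all deviations.

Their proof of the second result starts by placing the iterates near $\Pi^*$. The lemma cited for this gives only summable noise and vanishing increments, so this step assumes the conclusion. We know of no other proof. The general theorems of Benaïm (2000) and Benaïm and Faure (2012) need a smooth, irreducible vector field, which GCR do not assume. Our proof needs neither dynamical systems nor a fixed-point theorem, because *in this model monotone indifference prices are constant*. We have not found this fact in earlier work.

We do not prove everything that GCR assert, since part of it is false.

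- For the recursion that they analyze (their Section 5.3), we prove $d(\pi^k,\Pi^*)\to0$ in full, under their assumptions, and we identify the limit.
- The claim of exact equilibrium fails in both theorems. We give necessary and sufficient conditions for it when $\delta$ is infinitesimal, and compute the error when $\delta>0$.
- If the currently marginal bidder undercuts during learning (their Section 5.1), convergence to $\Pi^*$ can fail as well. We give an undercutting rule that converges to an approximate MPE.

Section 2 contains the counterexamples and section 3 the model. Sections 4 and 5 prove the two theorems.

## 2 Illustrative Example

Three generators can each store and produce one unit. Demand is 2, the price cap is $c^*=20$, and the discount factor is $\beta=\frac12$. In each period, rain fills all reservoirs with probability $q_0$ and only reservoir $i$ with probability $q_i$, where $q_0+q_1+q_2+q_3=1$.

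Supply exceeds demand only in state $(1,1,1)$. In the other states, let everyone bid $c^*$. After dispatch in $(1,1,1)$, one reservoir is full. Either rain then restores $(1,1,1)$, or at most two generators have water and all of it is sold in the next period. Withholding thus earns generator $i$ one extra sale at $c^*$ if it receives no rain, and nothing else. Whatever its rivals bid, its indifference price is

$$\tilde p_i=\beta c^*(1-q_0-q_i).$$

Let $0<\delta<2$. Each of the following bid vectors has the form required by GCR's Theorem 1.

**Case 1** With $q=(0.3,0.5,0.2,0)$ we have $\tilde p=(2,5,7)$. Under the bids $(2,7-\delta,7)$, generator 2 gains $\delta/2$ by halving its undercut.

**Case 2** With the same $q$, take the bids $(2,5,5-\delta)$. Generator 3 is marginal and undercuts generator 2. It gains $2+\delta$ by withholding.

**Case 3** With $q=(0.2,0.4,0.4,0)$ we have $\tilde p=(4,4,8)$. Under the bids $(4,4,8)$, generators 1 and 2 share the margin. Either gains 3 by bidding 7, which leaves dispatch unchanged.

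None of these is an equilibrium, and in the last two cases the gain persists as $\delta\to0$.

## 3 A General Formulation

There are $n$ players. The state $s\in S=\prod_i\{0,\dots,K_i\}$ lists their reservoir levels.

**Assumption 1:** *Every player has production capacity $x$, and demand is $mx$, where $x$ and $m$ are positive integers.*

Player $i$ is *active* if $s_i\ge x$. We take $K_i\ge x$; a player with a smaller reservoir never trades and is not counted in $n$. A state is *contested* if more than $m$ players are active. Let $C_i$ be the set of contested states in which $i$ is active.

Active players bid in $[0,c^*]$ and are queued by bid, each tied group being shuffled uniformly. The first $m$, or all of them if there are fewer, sell $x$ units at the highest accepted bid. (Charging $c^*$ in a shortage would affect nothing below.) Production is costless and the discount factor is $\beta\in(0,1)$.

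A player who sells $D_i\in\{0,x\}$ moves to level $\min(s_i-D_i+\xi_i,K_i)$. The inflow vectors $\xi$ have non-negative integer entries and are i.i.d. over time, with arbitrary dependence across players.

### 3.1 Stationary Markovian Pricing Strategies

A profile $\pi$ assigns a bid $\pi_i(s)\in[0,c^*]$ to each player and state. Let $\Pi$ be the set of profiles, $P^\pi$ the transition matrix under $\pi$, and $Q_i^\pi$ the expected discounted revenue of $i$.

Write $p(s)$ for the market price under $\pi$, with $p(s)=c^*$ if nobody is active. Write $p^+(s)$ for the $(m+1)$-th lowest active bid, with $p^+(s)=c^*$ if $s$ is uncontested.

### 3.2 Stationary Markov Perfect Equilibrium (MPE)

Let $V_i^\pi$ be the supremum of $i$'s expected discounted revenue against $\pi_{-i}$. The profile $\pi$ is an *$\eta$-MPE* if $V_i^\pi(s)-Q_i^\pi(s)\le\eta$ for all $i$ and $s$. It is an *MPE* if this holds with $\eta=0$.

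## 4 Characterization of *MPE*

### 4.1 Valuation

Fix $i$ and $\pi$. For $v:S\to\mathbb R$, let $U_v(s,b)$ be $i$'s expected current revenue from bidding $b$, plus $\beta$ times the expected value of $v$ at the next state. By discounted dynamic programming (Puterman (1994), Chapter 6), $V_i^\pi$ is the unique solution of the Bellman equation

$$v(s)=\sup_b U_v(s,b),\qquad s\in S.$$

Outside $C_i$, the bid of $i$ has no effect on the transition. Its best current revenue there is $xc^*$ if it is active, and $0$ otherwise.

### 4.2 Releasing and Withholding

In a state $s\in C_i$, the market dispatches either $i$ and its first $m-1$ rivals, or its first $m$ rivals. Let $R=R_i^\pi$ (release) and $W=W_i^\pi$ (withhold) be the corresponding transition matrices, both set equal to $P^\pi$ on the rows outside $C_i$. They depend on $\pi$ only through the ranking of bids, ties included. The *indifference price* is

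$$\tilde p_i(s,\pi)=\frac{\beta}{x}(W-R)V_i^\pi(s),\qquad s\in C_i.$$

Outside $C_i$ we set $\tilde p_i=c^*$, as in GCR's Example 1. Their displayed formula represents releasing and withholding by the bids $0$ and $c^*$. The remark in section 5.3 treats that variant.

Let $s\in C_i$, and let $r=r(s)$ be the $m$-th lowest bid among $i$'s active rivals. The probability $\theta(b)$ that a bid $b$ is accepted is $1$ for $b<r$, is $0$ for $b>r$, and lies in $(0,1)$ for $b=r$. When $b\le r$, the resulting price $p_b$ lies in $[b,r]$.

The place of $i$ in its tied group is independent of the order in which its rivals are queued. The transition law is therefore $\theta(b)R+(1-\theta(b))W$, and

$$U_v(s,b)=\beta Wv(s)+x\,\theta(b)\,(p_b-c),\qquad\text{where } c=\frac\beta x(W-R)v(s). \tag{1}$$

Unless $c<r=0$ or $c>r=c^*$, we have

$$\sup_b\,\theta(b)(p_b-c)=\max(r-c,0). \tag{2}$$

Indeed, the right side is an upper bound. It is approached as $b\uparrow r$ if $c<r$, and is attained at $b=c^*$ if $c\ge r$.

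### 4.3 Characterization of *MPE*

**Theorem 1:** *Under Assumption 1, suppose that in each contested state $s$ every active player either bids its indifference price, or bids below $p^+(s)$ and has indifference price at most $p^+(s)$. Let $\theta_i(s)$ be the probability that $i$ is dispatched. Then*

$$V_i^\pi-Q_i^\pi=x\,(I-\beta P^\pi)^{-1}\big[\theta_i\,(p^+-p)\big]. \tag{3}$$

*Hence $\pi$ is an MPE if and only if $p=p^+$, and it is a $\frac{\delta x}{1-\beta}$-MPE if $p^+-p\le\delta$.*

**Proof:** Put $v=V_i^\pi$ and $b=\pi_i(s)$. We claim that

$$v(s)-U_v(s,b)=x\,\theta_i(s)\,\big(p^+(s)-p(s)\big).$$

Outside $C_i$ this is immediate from section 4.1. In $C_i$, apply (1) and (2) with $c=\tilde p_i(s,\pi)$.

If $b<r$, then $\theta_i=1$, $r=p^+$ and $c\le r$. The left side is $x(r-c)-x(p-c)$, as required.

If $b\ge r$, then $r=p\le p^+\le b$. The hypothesis gives $c=b$, and both sides vanish because $\theta_i=0$ unless $b=r$.

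Since $U_v(s,b)-Q_i^\pi(s)=\beta P^\pi(v-Q_i^\pi)(s)$, the claim gives (3). The last assertions hold because $(I-\beta P^\pi)^{-1}=\sum_{k\ge0}(\beta P^\pi)^k$ dominates $I$ entrywise and has row sums $1/(1-\beta)$. ■

Say that $\pi$ has *GCR form* if everyone bids the indifference price, except that a sole marginal bidder bids $p^+-\delta$ in a contested state and $c^*$ in an uncontested one. This is the hypothesis of their Theorem 1. Consider two further conditions:

**(a)** A sole marginal bidder in a contested state has indifference price at most $p^+$.

**(b)** Whenever several bidders share the margin, $p=p^+$.

GCR treat an undercut by $\delta$ as a best reply, which amounts to regarding $\delta$ as *infinitesimal*. Following Paes Leme, Syrgkanis and Tardos (2012), we formalize this reading by allowing bids $b^-$ that are priced as $b$ but queued just ahead of it.

**Corollary 1:** *Under Assumption 1, let $\pi$ have GCR form. Conditions (a) and (b) are necessary for $\pi$ to be an MPE. If they hold, $\pi$ is a $\frac{\delta x}{1-\beta}$-MPE, and it is an exact MPE when $\delta$ is infinitesimal.*

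**Proof:** In an MPE each bid maximizes $U_v(s,\cdot)$ for $v=V_i^\pi$. If (a) fails, then $c>r=p^+$, and by (1) the bid $r$ does better. If (b) fails, a marginal player can raise the price without changing dispatch by bidding strictly between $p$ and $p^+$.

If both conditions hold, Theorem 1 applies and $p^+-p\le\delta$. With infinitesimal undercuts its proof is unchanged, bids being compared by queue rank, and now $p=p^+$ as prices. ■

**Example 1** In section 2, Case 2 violates (a) and Case 3 violates (b). Case 1 satisfies both, and (3) gives its exact error.

## 5 Learning Dynamic Equilibrium

### 5.1 The Learning Algorithm

Starting from any $\pi^0\in\Pi$, the players update by

$$\pi^{k+1}=(1-\alpha_k)\pi^k+\alpha_k\hat p^k,\qquad \alpha_k\in[0,1],\quad\sum_k\alpha_k=\infty,\quad\sum_k\alpha_k^2<\infty.$$

As in GCR, the iterates lie in $\Pi$ and the noise has bounded variance: given the history $\mathcal F_k$, each coordinate of $\hat p^k$ has variance at most $\sigma^2$. Both properties are automatic for estimates in $[0,c^*]$. We consider two versions.

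**(L)** $E[\hat p^k\mid\mathcal F_k]=\tilde p(\cdot,\pi^k)$. This is the recursion of GCR's Section 5.3.

**(L′)** $E[\hat p^k\mid\mathcal F_k]=\Phi(\tilde p(\cdot,\pi^k))$. In each contested state, $\Phi$ ranks the active players by indifference price, breaking ties by index. It replaces the $m$-th price $\tilde p_{(m)}$ by $\max(\tilde p_{(m)},\tilde p_{(m+1)}-\delta)$ and changes nothing else.

### 5.2 Monotone Indifference Prices

**Assumption 2:** *For all $i$ and $s$, the price $\tilde p_i(s,\pi)$ is non-decreasing in $\pi$ for the coordinatewise order.*

This assumption is very strong. If higher prices in a state $t$ make $i$ keener to withhold, then ceding a sale to $j$ must lead to more visits to $t$. But ceding the sale back to $i$ then leads to fewer visits, so $j$'s price moves the wrong way. The next lemma makes this precise.

**Lemma 1 (Constancy):** *Under Assumptions 1 and 2, there is a profile $\gamma\in\Pi$ such that $\tilde p(\cdot,\pi)=\gamma$ for all $\pi\in\Pi$.*

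**Proof:** Fix $i$. Let $e=c^*\mathbf 1_{\{i\text{ active}\}}$, and define

$$J=J_i^\pi=\beta(W-R)(I-\beta R)^{-1}.$$

Put $\gamma_i=Je$ on $C_i$, and $\gamma_i=c^*$ elsewhere.

Under $R$, player $i$ sells whenever it is active. So $Je$ is $c^*$ times the expected difference in discounted future sales between two copies of $i$'s reservoir that always sell, one of which kept $x$ more units today. In particular, it does not depend on $\pi$.

Give the two copies the same inflows. Their levels stay within $x$ of each other, and whenever only one sells, the lead passes to the other. Unmatched sales therefore alternate, beginning with the copy that kept the water. An alternating sum $\beta^{k_1}-\beta^{k_2}+\cdots$ with $1\le k_1<k_2<\cdots$ lies in $[0,\beta]$. Hence $0\le\gamma_i\le\beta c^*$ on $C_i$.

Now let $g:S\to\mathbb R$ agree with $e$ outside $C_i$, and put $v=x(I-\beta R)^{-1}g$, so that $v=xg+\beta Rv$. For this $v$, the number $c$ in (1) is $Jg(s)$. By (1) and (2), $\sup_bU_v=\beta Rv+x\max(r,Jg)$ on $C_i$. Uniqueness in the Bellman equation then gives

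$$g=\max(r,Jg)\text{ on }C_i\quad\Longrightarrow\quad\tilde p_i(\cdot,\pi)=Jg\text{ on }C_i, \tag{4}$$

provided that (2) applies, as it does when $0<r<c^*$ or $0\le Jg\le c^*$.

It suffices to prove that

$$J_i^\pi(s,t)=0\qquad\text{for all }s,t\in C_i. \tag{5}$$

Indeed, (5) gives $Jg=Je=\gamma_i$ on $C_i$ for every such $g$, and (4) then applies with $g=\max(r,\gamma_i)$ on $C_i$.

*Step 1: For $t\in C_i$, the column $J_i^\pi(\cdot,t)$ is non-negative and independent of $\pi$.*

Take profiles $\pi,\rho$ and functions $0<d<d'$ on $S$. For small $\varepsilon>0$, the profiles

$$\pi^\varepsilon_\ell=c^*-\varepsilon d+\varepsilon^2\pi_\ell,\qquad\rho^\varepsilon_\ell=c^*-\varepsilon d'+\varepsilon^2\rho_\ell\qquad(\ell=1,\dots,n)$$

take values in $(0,c^*)$, rank bids as $\pi$ and $\rho$ do, and satisfy $\pi^\varepsilon\ge\rho^\varepsilon$. Since $\gamma_i<c^*$ on $C_i$, (4) applies for small $\varepsilon$ with $g=r$ on $C_i$. There it gives

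$$\tilde p_i(\cdot,\pi^\varepsilon)=\gamma_i-\varepsilon J_i^\pi(d\mathbf 1_{C_i})+O(\varepsilon^2),$$

and likewise for $\rho^\varepsilon$. The rows of $J$ outside $C_i$ vanish, so Assumption 2 yields

$$J_i^\pi(d\mathbf 1_{C_i})\le J_i^\rho(d'\mathbf 1_{C_i}).$$

By continuity this holds whenever $0\le d\le d'$. The choice $d=0$, $d'=\mathbf 1_t$ gives non-negativity. The choice $d=d'=\mathbf 1_t$ gives independence, since $\pi$ and $\rho$ can be exchanged. We now write $J_i(s,t)$.

*Step 2: If $j\ne i$ and $s,t\in C_i\cap C_j$, then $J_i(s,t)=0$.*

By Step 1 we may choose the profile. In $C_i\cap C_j$, let $m-1$ other active players bid lowest, then $i$, then $j$, then the rest, without ties. In the other states, let $i$ and $j$ bid below everyone else.

On the rows in $C_i\cap C_j$ we then have $W_i=R_j$ and $W_j=R_i$. On all other rows $R_i=R_j$. Put $u_i=(I-\beta R_i)^{-1}\mathbf 1_t$, and define $u_j$ likewise. As in the policy improvement argument of Howard (1960),

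$$u_j-u_i=(I-\beta R_j)^{-1}\,\beta(R_j-R_i)u_i.$$

The vector $\beta(R_j-R_i)u_i$ equals $J_i(\cdot,t)\ge0$ on $C_i\cap C_j$ and vanishes elsewhere. Hence

$$u_j(s)-u_i(s)\ge J_i(s,t)\ge0.$$

Exchanging $i$ and $j$ gives $u_i(s)\ge u_j(s)$, so $J_i(s,t)=0$.

*Step 3: Proof of (5).*

If $n\le2m$, any two contested states share at least $2(m+1)-n\ge2$ active players, and Step 2 gives (5).

Suppose $n>2m$, and let $a=(x,\dots,x)$. Everyone is active in $a$, so $J_i(a,\cdot)=0$ on $C_i$ by Step 2. Let $h(t)=E_t[\beta^T]$, where $T\in\{0,1,\dots,\infty\}$ is the first time the chain $R$, started at $t$, lies in $C_i$. Since $(I-\beta R)h$ vanishes outside $C_i$,

$$\beta(W-R)h(a)=J(I-\beta R)h(a)=0.$$

If $i$ withholds in $a$, then $n-m>m$ players, including $i$, remain active. Thus $Wh(a)=1$, and so $Rh(a)=1$. Since $h\le\beta$ outside $C_i$, player $i$ is almost surely active again right after emptying its reservoir. That is, $\xi_i\ge x$ almost surely.

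This holds for every player, so everyone is active after every transition. Consequently $J_i(s,t)=0$ if some player is inactive in $t$. If everyone is active in $t$, Step 2 applies. ■

### 5.3 Convergence of the Learning Algorithm

As in GCR, let $\Pi^*$ be the set of fixed points $\pi^*$ of $\tilde p$ such that all sufficiently close profiles $\pi'<\pi^*<\pi''$ satisfy

$$\pi'<\tilde p(\cdot,\pi')\le\pi^*\le\tilde p(\cdot,\pi'')<\pi''.$$

**Theorem 2:** *Under Assumptions 1 and 2, $\Pi^*=\{\gamma\}$. With the steps and estimates of section 5.1, the following hold with probability 1.*

*(i) Under (L), $\pi^k\to\gamma$, so that $d(\pi^k,\Pi^*)\to0$. The limit is an MPE if and only if it has $p=p^+$.*

*(ii) Under (L′), $\pi^k\to\Phi(\gamma)$, which is a $\frac{\delta x}{1-\beta}$-MPE.*

**Proof:** By Lemma 1, $\tilde p$ is the constant map $\gamma$. Hence $\Pi^*=\{\gamma\}$, and the conditional mean of $\hat p^k$ is a fixed profile $\tau$, equal to $\gamma$ or $\Phi(\gamma)$. Each coordinate $z_k$ of $\pi^k-\tau$ satisfies

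$$E[z_{k+1}^2\mid\mathcal F_k]\le(1-\alpha_k)z_k^2+\sigma^2\alpha_k^2.$$

Following Robbins and Siegmund (1971), observe that

$$z_k^2+\sum_{l<k}\alpha_lz_l^2+\sigma^2\sum_{l\ge k}\alpha_l^2$$

is a non-negative supermartingale, and so has a finite limit almost surely. Thus $\sum_k\alpha_kz_k^2<\infty$ and $z_k^2$ converges. Its limit is $0$ because $\sum_k\alpha_k=\infty$.

Finally, both $\gamma$ and $\Phi(\gamma)$ satisfy the hypothesis of Theorem 1, and $\Phi(\gamma)$ has $p^+-p\le\delta$. ■

**Remark** Convergence of (L) to $\Pi^*$ also holds if GCR's displayed formula is taken as the definition of the indifference price. That formula gives $(\theta(0)-\theta(c^*))\,\tilde p_i$ on $C_i$, and $0$ elsewhere. The factor is 1 when all bids lie in $(0,c^*)$. Step 1 uses Assumption 2 only for such profiles, so Lemma 1 still holds for $\tilde p$. At $\pi\equiv c^*$ the factor is less than 1, so comparison with $\pi\equiv c^*/2$ forces $\gamma_i=0$ on $C_i$. Their price is then identically zero, and the same supermartingale gives convergence.

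### 5.4 Back to the Examples

The markets of section 2 satisfy Assumptions 1 and 2, since their indifference prices are constant. In Case 3, the only point of $\Pi^*$ bids $(4,4,8)$ and is not an MPE.

Suppose next that the undercutting player is identified from the *current bids*, as in GCR's step (L.1), and that estimates are exact. The bids of Case 2 then never change, although they are neither in $\Pi^*$ nor an equilibrium. This is why (L′) ranks players by indifference price.

Finally, symmetry does not imply Assumption 2, contrary to GCR's Lemma 1. Their illustrative duopoly has $K_i=2$, $x=m=1$, and a common unit inflow with probability $q<1$. With $G=(I-\beta R_1)^{-1}$ and $t=(1,2)$,

$$J_1\big((2,2),t\big)=\beta(1-q)\big[G((2,1),t)-G(t,t)\big]<0,$$

because $G(s,t)\le\beta G(t,t)$ for $s\ne t$. By Step 1, Assumption 2 fails in that market.

## 6 Conclusions

With equal capacities and no fractional dispatch, and under the hypothesis of Theorem 1, the only gain left to an indifference-price bidder is the gap between the market price and the first rejected bid. If indifference prices are also monotone, they are constant, and learning them reduces to averaging. The same fact shows how restrictive monotonicity is: it excludes GCR's own numerical example. We make no claim about convergence without it.
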